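# A Doubly Exponential Lower Bound for the Confidence Correcting Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stochastic network on a graph can be specified by confidence numbers, which prescribe the probability of each state of a vertex given the states of its neighbors. Such numbers need not belong to any joint distribution. The Confidence Correcting Algorithm of von Hasseln and Martignon is meant to repair them. It runs a Gibbs sampler whose conditional probabilities are read off the current distribution at every step.

We show that, with uniform selection of vertices, this can take doubly exponential time. For every $\varepsilon>0$ and all large $N$ we construct a graph with $N$ two-state vertices, degree at most five and bounded pathwidth, together with positive confidence numbers of at most $N$ binary digits. For $2^{2^{\beta N}}$ steps, where $\beta=\beta(\varepsilon)>0$, the algorithm stays at total variation distance at least $1-\varepsilon$ from every Markov network on the graph. On the same input, greedy iterative proportional fitting comes within $\varepsilon$ of the maximum likelihood Markov network in $2^{O(N)}$ steps.

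KEYWORDS: Markov networks, confidence numbers, nonlinear Gibbs sampler, metastability, relative entropy, lower bounds.

## 0 INTRODUCTION

When the conditional probabilities of an expert system are estimated one vertex at a time, there is usually no joint distribution that has them all. Sequential updating with these numbers still has an invariant distribution $\mu_0$, later studied in the theory of dependency networks [7]. Von Hasseln and Martignon [6] proposed to go on from $\mu_0$: compute its conditional probabilities given the neighbors, update once with them, and repeat. Their Theorem 3 asserts that this Confidence Correcting Algorithm (CCA) converges to a Markov network. The argument rests on an estimate, stated without proof, of a contraction coefficient in terms of the entries of $\mu_0$. We ask how good a quantitative form of that theorem could be.

For the ordinary Gibbs sampler the worst case is singly exponential. On $N$ two-state vertices, with fixed conditional probabilities that are at least $2^{-N}$, it mixes in $2^{O(N^2)}$ steps. We prove that the CCA, with uniform selection and input of the same precision, can remain almost at rest and far from all Markov networks for $2^{2^{\beta N}}$ steps. This happens on graphs of degree five and bounded pathwidth. In particular, its running time has no bound that is polynomial in the number $2^N$ of configurations and in $1/\min\mu_0$. The result neither uses nor contradicts the qualitative assertion of convergence.

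We know of no published lower bound for the CCA. Its nearest relatives are the quadratic dynamical systems of Rabinovich, Sinclair and Wigderson [12], in which entropy also increases under conservation laws. General systems of that kind are hard to simulate [2]. Caputo and Sinclair [4] proved convergence in $O(N\log N)$ steps for a nonlinear Glauber dynamics with prescribed weak interactions, and related exchange dynamics are studied in [1, 3]. In the CCA the interactions are not prescribed, and this is what we exploit.

Maximum entropy problems can have exponentially large parameters, as shown by Straszak and Vishnoi [14] and, for three-dimensional arrays, by Franks and Reichenbach [5]. Those examples give singly exponential barriers for methods of bounded step size at exponentially small error. Our bound is doubly exponential and holds at error $1-\varepsilon$. To obtain it we must show that the algorithm builds very high barriers before it has had time to cross them. Three earlier ideas enter. Moussouris [11] showed that without positivity the Markov property does not imply the Gibbs form. Repeated squaring by a reversible system of small size goes back at least to Mayr and Meyer [10]. Local information is drawn from the total decrease of relative entropy, for linear chains, in [9].

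Section 1 describes the algorithm and proves an inequality that passes small conditional probabilities from vertex to vertex. Section 2 constructs the network and its confidence numbers. Section 3 proves the lower bound and extends it to the second use of the CCA in [6], adaptation after the removal of edges. Section 4 compares the CCA with iterative proportional fitting and states what remains open.

## 1 Updating in the Confidence Correcting Algorithm

Let $G$ be a graph on $\Lambda=\{1,\dots,N\}$ and let $\Omega=\{-1,+1\}^\Lambda$. We write $N_i$ for the set of neighbors of $i$ and put $\bar N_i=N_i\cup\{i\}$. A **pattern** $z$ on $A\subset\Lambda$ assigns states to the vertices of $A$, and $z^i$ is $z$ with the state of $i$ reversed. The probability of $z$ under a distribution $\mu$ is $\mu(z)$. For strictly positive $\mu$ and $A\supset\bar N_i$ we put
$$\mu^{(i)}(z)=\mu(z_i\mid z_{N_i}).$$

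A **Markov network** on $G$ is a strictly positive $\mu$ with $\mu(\omega_i\mid\omega_{\Lambda\setminus i})=\mu^{(i)}(\omega)$ for all $i$ and $\omega$. These numbers are its **local characteristics**. A **clique sum** is a sum of functions, each depending only on the states in one clique. By the theorem of Hammersley and Clifford (see [8]), a strictly positive $\mu$ is a Markov network iff $\ln\mu$ is a clique sum.

**Definition 1** *A set of confidence numbers consists of functions $\kappa_i:\Omega\to(0,1)$, $i\in\Lambda$, such that $\kappa_i$ depends only on the states in $\bar N_i$ and $\kappa_i(\omega)+\kappa_i(\omega^i)=1$. Let $\mu_0$ be the invariant distribution of the Markov chain that selects $i$ uniformly and redraws its state according to $\kappa_i$. The CCA produces the sequence*
$$\mu_{t+1}=\frac1N\sum_{i\in\Lambda}T_i\mu_t,\qquad (T_i\mu)(\omega)=\mu(\omega_{\Lambda\setminus i})\,\mu^{(i)}(\omega).\tag{1}$$

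This is the sequence of Theorem 3 in [6], with uniform selection probabilities. The iteration (1) makes sense for any strictly positive $\mu_0$, and it preserves strict positivity.

### 1.1 Conserved quantities and entropy

We denote entropy by $S(\mu)$, relative entropy by $D(\mu\Vert\rho)$, the mean of a function $g$ by $\mu[g]$, and total variation distance by $\Vert\mu-\rho\Vert=\max_{Y\subset\Omega}|\mu(Y)-\rho(Y)|$. We use the standard inequalities
$$2\Vert\mu-\rho\Vert^2\le D(\mu\Vert\rho),\qquad \sum_\omega\Big(\sqrt{\mu(\omega)}-\sqrt{\rho(\omega)}\Big)^2\le D(\mu\Vert\rho).$$
The first is Pinsker's. The second gives, for every event $Y$,
$$\mu(Y)\le2\rho(Y)+2D(\mu\Vert\rho),\qquad \rho(Y)\le2\mu(Y)+2D(\mu\Vert\rho).\tag{2}$$
The failure of the Markov property at $i$ is measured by
$$I_i(\mu)=D(\mu\Vert T_i\mu).$$

**Lemma 1** *All $\mu_t$ have the same marginal on each clique, and*
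$$S(\mu_{t+1})-S(\mu_t)\ge\frac1N\sum_i I_i(\mu_t).$$

PROOF: The distributions $\mu$ and $T_i\mu$ have the same marginals on $\Lambda\setminus i$ and on $\bar N_i$, and every clique lies in one of these two sets. Also, $\ln T_i\mu$ is a function of the states in the first set plus a function of the states in the second. Hence $S(T_i\mu)=-\mu[\ln T_i\mu]=S(\mu)+I_i(\mu)$. Concavity of $S$ finishes the proof. $\square$

There is exactly one Markov network $\pi$ with the clique marginals of $\mu_0$, namely the maximum likelihood estimate for the table $\mu_0$ (see [8]). By Lemma 1, no other Markov network can be the limit of the CCA.

### 1.2 Transfer of small conditional probabilities

**Lemma 2** *Let $\mu$ be strictly positive and $u\in\Lambda$. Let $P\subset\Lambda\setminus u$ consist of one vertex or of two non-adjacent vertices. Let $z$ be a pattern on a set $A$ that contains $\bar N_j$ for all $j\in P\cup\{u\}$. If $\mu(z^u)\ge h>0$, then*
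$$\mu^{(u)}(z)\le\frac4h\Big(\prod_{j\in P}\mu^{(j)}(z)+\sum_{j\in P\cup\{u\}}I_j(\mu)\Big).$$

PROOF: For $j\in P\cup\{u\}$ we have $(T_j\mu)(z)=\mu(z_{A\setminus j})\,\mu^{(j)}(z)$. By (2),
$$h\,\mu^{(u)}(z)\le(T_u\mu)(z)\le2\mu(z)+2I_u(\mu).$$
If $P=\{j\}$, use $\mu(z)\le\mu(z_{\bar N_j})\le\mu^{(j)}(z)$. If $P=\{j,k\}$, then $\bar N_k\subset A\setminus j$, so $\mu(z_{A\setminus j})\le\mu^{(k)}(z)$. A second use of (2) gives
$$\mu(z)\le2(T_j\mu)(z)+2I_j(\mu)\le2\mu^{(j)}(z)\,\mu^{(k)}(z)+2I_j(\mu).\qquad\square$$

Thus a single likely pattern can force one conditional probability down to the product of two others. The error term is the quantity by which Lemma 1 bounds the gain of entropy.

## 2 A NETWORK OF LATCHES

We will apply Lemma 2 over $n$ levels, squaring a small probability at each level. The vertex above the last level can then change its state only at a doubly exponentially small rate, or at the price of a gain of entropy. In such vertices we store a dependence that the graph forbids.

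The construction has integer parameters $n\ge2$ and $M\ge1$, and it uses the constants
$$K=2^{35},\qquad\gamma=2^{-39},\qquad\theta=8\gamma.$$
In formulas, the name of a vertex also stands for its state.

### 2.1 Latches

A **chain** has four vertices $p_k,q_k,a_k,s_k$ on each level $k=1,\dots,n$. Every vertex $u$ is joined to the set $P(u)$ of its **predecessors**, where
$$P(p_1)=P(q_1)=\emptyset,\quad P(a_k)=\{p_k,q_k\},\quad P(s_k)=\{a_k\},\quad P(p_{k+1})=P(q_{k+1})=\{s_k\}.$$
We call $u$ a **successor** of each vertex of $P(u)$, and we call $s_n$ the **top**.

```
 p1           p2           p3
   \         /  \         /  \
    a1 --- s1    a2 --- s2    a3 --- s3 --- v
   /         \  /         \  /
 q1           q2           q3
```

Figure 1: A chain with three levels, joined to a head $v$

A **latch** consists of three chains and a **head** $v$. The head is joined to the three tops and counts as their successor. It will have no other neighbors. The head and the chain vertices are the **working** vertices.

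Each chain vertex $i$ forms a triangle with two private **control** vertices $f_i$ and $\tau_i$. We call $i$ **free** if $f_i=+1$ and **clamped** if $f_i=-1$. Each top $\alpha$ has one further private neighbor, its **alarm** $g_\alpha$.

We single out 32 states of a latch, called **tests**. Each test has a sign $\sigma$, and a working vertex is called **occupied** if its state is $\sigma$.

* *Type A.* Choose $\sigma$, one chain, and one of the letters $p,q,a,s$. In this chain, exactly the vertices with the chosen letter are occupied. They and their predecessors are free, and the rest of the chain is clamped. All vertices of the other two chains are occupied and clamped. The head is unoccupied.
* *Type B.* Choose $x\in\{-1,+1\}^3$ and put $\sigma=-\operatorname{maj}(x)$, where $\operatorname{maj}$ is the majority. All vertices of chain $j$ have state $x_j$, and the head is occupied. The first unoccupied top is free. All other chain vertices are clamped.

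In both types, $\tau_i=\sigma$ for free $i$, $\tau_i=\omega_i$ for clamped $i$, and all alarms are $+1$. In every test the head is opposite to the majority of the tops.

The **$\sigma$-vacancy** at a chain vertex $u$ is the following pattern on $\bar N_u$. The vertex $u$ and its working neighbors have state $-\sigma$, the controls are $f_u=+1$ and $\tau_u=\sigma$, and the alarm, if $u$ has one, is $+1$.

**Lemma 3**

1. *No test contains a vacancy.*
2. *For every chain vertex $u$ and sign $\sigma$, there is a test in which reversing $u$ produces $\sigma$-vacancies at $u$ and at all its predecessors.*
3. *For every state $x$ of the tops, there is a test with these tops in which reversing the head produces a vacancy at a top.*
4. *There is an integer-valued clique sum $E_0$ of the working and control vertices, with $|E_0|=O(n5^n)$, which has the following property. If the control vertices are fixed as in a test, then that test is the only minimizer of $E_0$ over the working vertices.*

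PROOF: In a test, every free vertex is occupied or has an occupied successor. This gives 1. For 2, take the test of type A with sign $\sigma$ and with the chain and letter of $u$. The head is unoccupied, and vertices with the same letter are at distance at least three in the chain, so the required vacancies appear. For 3, take the test of type B for $x$.

For 4, put $J=5^n$ and define weights
$$w(p_k)=w(q_k)=5^{k-1},\qquad w(a_k)=3\cdot5^{k-1},\qquad w(s_k)=4\cdot5^{k-1}.$$
They satisfy
$$\sum_{j\in P(u)}w(j)<w(u)<J.\tag{3}$$
Let $d_i\le3$ be the number of working neighbors of $i$, and set
$$E_0=J\sum_{ij}\omega_i\omega_j+\sum_{i\text{ free}}\big(Jd_i-w(i)\big)\tau_i\omega_i-4J\sum_{i\text{ clamped}}\tau_i\omega_i,$$
where $ij$ runs over the edges between working vertices. This is a clique sum because $\{i,f_i,\tau_i\}$ is a triangle.

Fix the controls as in a test with sign $\sigma$. Reversing a clamped vertex with $\omega_i\ne\tau_i$ lowers $E_0$ by at least $8J-6J$, so all clamps are obeyed at a minimum. Write $\omega_i=\sigma(2m_i-1)$, so that $m_i\in\{0,1\}$ indicates occupation. With the clamps obeyed,
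$$E_0=\text{const}+4J\sum_{ij}m_im_j-2\sum_{i\text{ free}}w(i)m_i-6Jm_v.$$

In type A, two tops are clamped and occupied. The coefficient of $m_v$ is then at least $2J$, so $m_v=0$ at a minimum. The free vertices have no occupied clamped neighbors. They split into the sets $\{u\}\cup P(u)$, where $u$ has the chosen letter, and there are no edges between different sets. By (3), the only minimum on such a set occupies $u$ alone.

In type B, let $\alpha$ be the free top. At most one other top is occupied. The variable part of $E_0$ is therefore $4Jm_\alpha m_v-2w(\alpha)m_\alpha-Wm_v$ with $W\in\{2J,6J\}$. By (3), its only minimum is $m_v=1$, $m_\alpha=0$. $\square$

### 2.2 Cells and the graph

A **cell** contains three latches and eight **inputs**, namely a data bit $c$ and seven selectors. Each input has a **twin**, joined only to it.

Fix a map from the 128 states of the selectors onto the 96 pairs consisting of a latch and a test. An input state $\xi\in\{-1,+1\}^8$ then prescribes a test for each latch. The selected latch gets the selected test. The other two get the test of type B with $x=(-c,-c,-c)$, whose head is $c$. Hence *the majority of the three prescribed heads is always $c$.*

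The cell also contains a fixed acyclic circuit of copy gates and NAND gates. Each gate is a vertex joined to its arguments, and the two arguments of a NAND gate are joined to each other. From $\xi$ the circuit computes these outputs:

* the control vertices of levels $n$ and $n-1$, in their prescribed states;
* for every top $\alpha$, a vertex $\alpha^*$ that holds the prescribed state of $\alpha$ and is joined to $g_\alpha$;
* for every input state $\xi'$, an indicator $y_{\xi'}$ that is $+1$ iff $\xi=\xi'$.

In any test the controls are the same on levels $1,\dots,n-1$. We therefore make each control vertex below level $n-1$ a copy gate, whose argument is the corresponding vertex one level higher. By inserting copy gates into the fixed circuit, we arrange that its inputs and outputs have one neighbor in it and its other gates have at most three.

The **legal state** of the cell with input $\xi$ is the state in which twins agree, all gates are correct, and the latches are in their prescribed tests.

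The graph $G$ consists of $2M$ cells, with data bits $c_1,c_1',\dots,c_M,c_M'$, and a path of **bridges** $b_1,\dots,b_M$. The bridge $b_l$ is also joined to $c_l$ and $c_l'$. This makes $216Mn+O(M)$ vertices. Given $M$ and a large $N$, we take the largest $n$ that fits and reach exactly $N$ vertices by prolonging the path with fewer than $216M$ **idle** vertices. From now on $M$ is fixed, $N\to\infty$, and implied constants may depend on $M$. For large $N$,
$$216Mn\le N\le217Mn.\tag{4}$$

The graph is connected and has degree at most five. Its pathwidth is bounded by an absolute constant. Indeed, we can sweep through one cell after another, keeping the cell's bridge, two consecutive levels of its chains with their controls, and the boundedly many vertices of the cell that do not belong to levels $1,\dots,n-2$.

Let $\mathcal L$ be the set of configurations in which every cell is legal. An element of $\mathcal L$ is determined by its inputs, bridges and idle vertices.

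**Definition 2** *The distribution $\nu$ on $\mathcal L$ makes the selectors, the idle vertices and the triples $(c_l,b_l,c_l')$ independent. Selectors and idle vertices are uniform, and each triple has the law*
$$\tfrac18(1+\theta cb)(1+\gamma cc').\tag{5}$$

Every legal state of a given cell has $\nu$-probability $2^{-8}$.

**Lemma 4** *There is an absolute constant $\zeta<1$ such that $\Vert\nu-\rho\Vert\ge1-\zeta^M$ for every Markov network $\rho$ on $G$.*

PROOF: Under (5), the law of $(c,c')$ given $b$ is not a product, since its cross ratio is $(1+\gamma)^2/(1-\gamma)^2$. Let $\zeta$ be the maximum of $\sum_{c,c'}\sqrt{\nu(c,c'\mid b)\,\rho_1(c)\rho_2(c')}$ over $b=\pm1$ and all distributions $\rho_1,\rho_2$ on $\{-1,+1\}$. By compactness, $\zeta<1$.

No clique meets two cells. Under $\rho$ the cells are therefore independent given $\mathbf b=(b_1,\dots,b_M)$. Pass to the marginals on the bridges and data bits and use $\min(x,y)\le\sqrt{xy}$. This gives
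$$1-\Vert\nu-\rho\Vert\le\sum_{\mathbf b}\sqrt{\nu(\mathbf b)\rho(\mathbf b)}\prod_{l=1}^M\sum_{c_l,c_l'}\sqrt{\nu(c_l,c_l'\mid b_l)\,\rho(c_l\mid\mathbf b)\,\rho(c_l'\mid\mathbf b)}\le\zeta^M.\qquad\square$$

### 2.3 The confidence numbers

Every vertex $i$ of a cell gets a **rule** $R_i$, which is a function of the states of its neighbors.

| Vertex | Rule |
|---|---|
| input or twin | the state of the other member of the pair |
| gate | the value that it should compute |
| alarm $g_\alpha$ | the product $\alpha\alpha^*$ |
| head | minus the majority of the tops |
| clamped chain vertex $i$ | $\tau_i$ |
| free chain vertex $i$ | $-\tau_i$ if some successor has state $\tau_i$, and $\tau_i$ otherwise |

There is one exception: the rule of a top is $0$ whenever its alarm is $-1$. In a legal state, every vertex agrees with its rule.

Put $\delta=8^{-n}$ and define
$$\kappa_i(\omega)=\tfrac12\big(1+\omega_iF_i(\omega)\big),\qquad
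F_i=\begin{cases}
\theta c_l & \text{if } i=b_l,\\
0 & \text{if } i \text{ is idle},\\
(1-\delta)R_i+\frac\delta2\, b_l & \text{if } i=c_l',\\
(1-\delta)R_i & \text{otherwise.}
\end{cases}\tag{6}$$
Thus $F_i$ is the mean of the redrawn state. The $\kappa_i(\omega)$ lie in $(0,1)$ and are binary fractions with at most $\max(3n+2,37)\le N$ digits.

**Lemma 5** *The invariant distribution $\mu_0$ of the confidence numbers (6) satisfies $\Vert\mu_0-\nu\Vert=O(N^2\delta)$.*

PROOF: We first bound $\mu_0(\Omega\setminus\mathcal L)$. Consider the Markov chain with $\delta$ replaced by $0$. It never leaves $\mathcal L$. We claim that from any start it enters $\mathcal L$ in an expected number $O(N^2)$ of steps.

An input and its twin agree after either has been updated, and they never change again. Next the gates settle, in the order of computation. Each of these events takes at most $N$ steps on average.

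From then on the head, tops and alarms of a latch evolve independently of the states of its other working vertices. Suppose that their next updates are, in this order, the three alarms, the tops that are wrong, the head, and the three alarms. Each wrong top is corrected with probability $1/2$. If all are corrected, the seven vertices end in their prescribed states and stay there. This event involves at most ten updates of the seven vertices, and its probability is bounded below by an absolute constant. So they settle after $O(N)$ steps on average.

Finally the other chain vertices settle from the top downward, since their rules depend only on their controls and successors. This proves the claim.

By Markov's inequality there is $t_0=O(N^2)$ such that this chain is in $\mathcal L$ after $t_0$ steps with probability at least $1/2$. One step of the true chain can be coupled to one step of this chain with failure probability at most $\delta$. By invariance,
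$$\mu_0(\Omega\setminus\mathcal L)\le\tfrac12\mu_0(\Omega\setminus\mathcal L)+t_0\delta,$$
so $\mu_0(\Omega\setminus\mathcal L)=O(N^2\delta)$.

It remains to find the law of the inputs, twins, bridges and idle vertices. They fall into groups whose confidence numbers depend on nothing outside the group. A group is an idle vertex, a selector with its twin, or a set $\{c,\hat c,b,c',\hat c'\}$ consisting of a triple and its two twins. Under $\mu_0$ the groups are independent. Each has the invariant law of the generator $L=\sum_i(U_i-\mathrm{Id})$, where $i$ runs over the group and $U_i$ redraws $i$.

This law is unchanged when all states in the group are reversed. It is a bounded rational function of $\delta$, so it lies within $O(\delta)$ of its limit as $\delta\to0$. The limit is invariant for $\delta=0$. Hence in the limit twins agree, selectors and idle vertices are uniform, and a triple has the law $\frac18(1+\theta cb)(1+\gamma'cc')$ for some $\gamma'$.

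To find $\gamma'$, put $X=c+\hat c$ and $X'=c'+\hat c'$. By (6),
$$LX=-\delta X,\qquad LX'=-\delta X'+\tfrac\delta2\,b.$$
No update changes both $X$ and $X'$, so $L(XX')=X'LX+XLX'$. This function has mean zero under the invariant law, which gives $2\mu_0[XX']=\frac12\mu_0[Xb]$. Letting $\delta\to0$ we get $8\gamma'=\theta$, that is, $\gamma'=\gamma$.

The inputs, bridges and idle vertices thus have their law under $\nu$ up to $O(\delta)$. They determine the configuration on $\mathcal L$, and the lemma follows. $\square$

## 3 The Lower Bound

Let $\mu$ be strictly positive. For a latch with head $v$, put
$$r(\mu)=\max_x\ \mu\big(v=\operatorname{maj}(x)\ \big|\ \text{the tops are } x\big),\qquad \eta(\mu)=\sum_iI_i(\mu),$$
where the sum runs over the working vertices of this latch. Put $\varepsilon_0=2^{-46}$.

**Lemma 6** *If the marginals of $\mu$ and $\nu$ on a cell are at distance at most $\varepsilon_0$, then every latch of that cell satisfies*
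$$r(\mu)\le2^{-2^{n+1}}+2K\eta(\mu).$$

PROOF: Write $\eta=\eta(\mu)$. Every legal state of the cell has $\mu$-probability at least $h=2^{-9}$, and every test of the latch occurs in a legal state. For a chain vertex $u$, let $r(u)$ be the larger of the values of $\mu^{(u)}$ at the two vacancies at $u$.

By part 1 of Lemma 3, a vacancy has $\mu$-probability at most $\varepsilon_0$. By part 2, its restriction to $N_u$ has probability at least $h$. Hence
$$r(u)\le\frac{\varepsilon_0}{h}=\frac1{4K}.\tag{7}$$

Now apply Lemma 2, with $A$ the cell and $z^u$ a legal state containing the test from part 2 of Lemma 3. The vertices $p_k$ and $q_k$ are not adjacent. With $C=4/h=2^{11}$ we obtain, whenever $P(u)\neq\emptyset$,
$$r(u)\le C\Big(\prod_{j\in P(u)}r(j)+\eta\Big).$$
Lemma 2 with $u=v$ and part 3 of Lemma 3 give in the same way $r(\mu)\le C(\max_\alpha r(\alpha)+\eta)$, where $\alpha$ runs over the tops.

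For $k\le n$, let $r_k$ be the maximum of $r(p_k)$ and $r(q_k)$ over the three chains, and let $r_{n+1}=r(\mu)$. Three successive applications of the inequalities above give
$$r_{k+1}\le C^3r_k^2+(C^3+C^2+C)\eta\le K(r_k^2+\eta),\qquad 1\le k\le n.$$
Put $x_k=Kr_k$ and $e=K^2\eta$. Then $x_{k+1}\le x_k^2+e$, and $x_k\le1/4$ for $k\le n$ by (7).

We show by induction that $x_k\le2^{-2^k}+2e$ for $k\le n+1$. This holds for $k=1$. Suppose that it holds for some $k\le n$, and write $y=2^{-2^k}\le1/4$. Then
$$x_k^2-y^2=(x_k-y)(x_k+y)\le2e\cdot\tfrac12=e,$$
so $x_{k+1}\le y^2+2e$. The case $k=n+1$ gives the lemma. $\square$

We next compare $\mu_t$ with a distribution close to $\nu$ whose logarithm is a clique sum, apart from a small term that depends only on the heads. The relative entropy can then increase only when heads move. By Lemma 6, nearly all of this movement is paid for by a gain of entropy.

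**Theorem 1** *Fix $M$, and let $G$ and $\nu$ be as in Section 2. There are numbers $\varepsilon_N\to0$ such that, for every strictly positive $\mu_0$ with $\Vert\mu_0-\nu\Vert\le6^{-n}$, the sequence (1) satisfies*
$$\Vert\mu_t-\nu\Vert\le\varepsilon_N\qquad\text{for all } t\le2^{2^n}.$$

PROOF: *An energy for $\mathcal L$.* For a cell, let $E_1$ be the sum of the functions $E_0$ of its three latches. Let $e_\xi$ be the value of $E_1$ in the legal state with input $\xi$, and put
$$E_2=E_1-\sum_\xi e_\xi\,\mathbf 1\{y_\xi=+1\},\qquad B=1+\max|E_2|.$$
A *fault* is an input that differs from its twin, an incorrect gate, or an alarm in state $-1$. Each fault is a condition on one clique. Therefore
$$E=\sum_{\text{cells}}\big(E_2+B\cdot\text{number of faults}\big)$$
is an integer-valued clique sum.

A cell with a fault contributes at least $1$. A cell with no fault and with input $\xi$ has the prescribed controls and contributes $E_1-e_\xi$. By part 4 of Lemma 3, this is nonnegative and vanishes only in the legal state. So $E=0$ on $\mathcal L$, $E\ge1$ elsewhere, and $\max E=O(N5^n)$.

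*The comparison distribution.* Let $\chi_l$ and $\chi_l'$ be the majorities of the three heads in the cells of $c_l$ and $c_l'$. Define
$$\Phi=\sum_{l=1}^M\ln(1+\gamma\chi_l\chi_l'),\qquad \lambda=\frac1Z\,e^{-NE+\Phi}\prod_{l=1}^M(1+\theta c_lb_l),$$
where $Z$ normalizes. On $\mathcal L$ we have $\chi_l=c_l$ and $\chi_l'=c_l'$, so $\lambda$ conditioned on $\mathcal L$ is $\nu$. Also $\lambda(\Omega\setminus\mathcal L)=O(2^Ne^{-N})$. Hence $\Vert\lambda-\nu\Vert$ and $D(\nu\Vert\lambda)$ tend to zero.

Two distributions on $\Omega$ at distance at most $d\le1/2$ have entropies that differ by at most $dN$ plus the binary entropy of $d$. This is Fano's inequality for a maximal coupling. Since $|\ln\lambda|=O(N^25^n)$ and $N=O(n)$,
$$D(\mu_0\Vert\lambda)\le D(\nu\Vert\lambda)+|S(\mu_0)-S(\nu)|+2\cdot6^{-n}\max|\ln\lambda|=o(1),\tag{8}$$
uniformly in $\mu_0$.

*One step.* The function $\ln\lambda-\Phi$ is a clique sum, so by Lemma 1 its mean does not depend on $t$. Consequently
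$$D(\mu_t\Vert\lambda)=\text{const}-S(\mu_t)-\mu_t[\Phi].\tag{9}$$
The map $T_i$ redraws the state of $i$ only. It leaves the mean of $\Phi$ unchanged unless $i$ is a head.

When a head is redrawn, its old and new states are independent and identically distributed given the tops. They differ with probability at most $2r(\mu_t)$. Reversing one head changes $\Phi$ by at most $\ln\frac{1+\gamma}{1-\gamma}\le3\gamma$. Thus
$$\big|\mu_{t+1}[\Phi]-\mu_t[\Phi]\big|\le\frac{6\gamma}N\sum_{\text{latches}}r(\mu_t).$$
Suppose that $\Vert\mu_t-\nu\Vert\le\varepsilon_0$. The $6M$ latches are disjoint, so (9) and Lemmas 1 and 6 give
$$D(\mu_{t+1}\Vert\lambda)-D(\mu_t\Vert\lambda)\le\frac{12K\gamma-1}N\sum_iI_i(\mu_t)+\frac{36M\gamma}N\,2^{-2^{n+1}}\le2^{-2^{n+1}},\tag{10}$$
because $12K\gamma=3/4$.

*Induction.* Let $t\le2^{2^n}$, and suppose that $\Vert\mu_s-\nu\Vert\le\varepsilon_0$ for all $s<t$. By (10) and Pinsker's inequality,
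$$\Vert\mu_t-\nu\Vert\le\Vert\lambda-\nu\Vert+\sqrt{\tfrac12\big(D(\mu_0\Vert\lambda)+2^{-2^n}\big)}.$$
By (8), the right side is at most some $\varepsilon_N\to0$ that depends on neither $t$ nor $\mu_0$. For large $N$ we have $\varepsilon_N\le\varepsilon_0$, and the induction continues. $\square$

We can now prove the main result.

**Theorem 2** *For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for all sufficiently large $N$. There is a connected graph $G$ with $N$ two-state vertices, degree at most five and pathwidth bounded by an absolute constant. On $G$ there are confidence numbers in $(0,1)$, each a binary fraction with at most $N$ digits, for which the CCA with uniform selection satisfies*
$$\Vert\mu_t-\mu_0\Vert\le\varepsilon\qquad\text{and}\qquad\Vert\mu_t-\rho\Vert\ge1-\varepsilon\tag{11}$$
*for every Markov network $\rho$ on $G$ and every $t\le2^{2^{\beta N}}$.*

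PROOF: Choose $M$ with $\zeta^M\le\varepsilon/2$, put $\beta=1/(217M)$, and take the confidence numbers (6). For large $N$, Lemma 5 gives $\Vert\mu_0-\nu\Vert\le6^{-n}$, and (4) gives $n\ge\beta N$. By Theorem 1, $\Vert\mu_t-\nu\Vert\le\varepsilon/2$ for $0\le t\le2^{2^{\beta N}}$. Lemma 4 and the triangle inequality give (11). $\square$

Section 3 of [6] proposes the CCA as a process by which a Markov network adapts to the loss of edges. The lower bound holds there too, if many edges may be lost and potentials on larger cliques are allowed. Let $G^2$ join all pairs of vertices at distance at most two in $G$. Its degree is at most 25.

**Proposition 1** *For $\varepsilon$, $\beta$ and $G$ as in the proof of Theorem 2 and large $N$, there is a Markov network $\mu_0$ on $G^2$ for which the iteration (1) on $G$ satisfies (11) for the same $\rho$ and $t$. Its energy is a sum of $O(N)$ clique functions, each bounded by $N$ in absolute value.*

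PROOF: Let $V(\omega)$ be the number of vertices $i$ such that $\omega_{\bar N_i}$ occurs in no element of $\mathcal L$. If $V(\omega)=0$, then all alarms are $+1$ and every vertex of a cell agrees with its rule. So twins agree, gates are correct, and the tops have their prescribed states. The rules then determine the heads and the lower chain vertices. Hence $V$ vanishes exactly on $\mathcal L$. Take
$$\mu_0\propto e^{-NV}\prod_{l=1}^M(1+\theta c_lb_l)(1+\gamma c_lc_l').$$
Every $\bar N_i$ is a clique of $G^2$, so $\mu_0$ is a Markov network on $G^2$. Conditioned on $\mathcal L$ it equals $\nu$. Thus $\Vert\mu_0-\nu\Vert=O(2^Ne^{-N})$, which by (4) is at most $6^{-n}$ for large $N$. Theorem 1 and Lemma 4 apply as before. $\square$

## 4 Comparison With Proportional Fitting And Conclusions

The only Markov network to which the CCA can converge is the maximum likelihood network $\pi$. The classical way to compute $\pi$ is iterative proportional fitting (see [8]). In its greedy form, $\rho_0$ is uniform and
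$$\rho_{t+1}(\omega)=\rho_t(\omega)\,\frac{\mu_0(\omega_Q)}{\rho_t(\omega_Q)},$$
where $Q$ is a clique on which the marginals of $\rho_t$ and $\mu_0$ are farthest apart.

The first two parts of the next proposition adapt the parameter bound of Singh and Vishnoi [13] and the usual analysis of greedy scaling. We include them to show that the second exponential in Theorem 2 is due to the CCA.

**Proposition 2** *Let $G$ be any graph on $N$ two-state vertices with degree at most $\Delta$. Let all confidence numbers be at least $\kappa_*>0$, let $\mu_0$ be as in Definition 1, and put $\Gamma=N\kappa_*^{-\Delta-1}$.*

1. *Every local characteristic of $\pi$ is at least $\frac12e^{-\Gamma}$.*
2. *Greedy proportional fitting satisfies $\Vert\rho_t-\pi\Vert\le2^\Delta N\Gamma/\sqrt t$ for $t\ge1$.*
3. *In the example of Theorem 2, for large $N$, some local characteristic of $\pi$ is at most $2^{-2^{\beta N}}$.*

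PROOF: For a pattern $z$ on a nonempty set $A$, invariance of $\mu_0$ gives $|A|\,\mu_0(z)\ge\kappa_*\sum_{i\in A}\mu_0(z_{A\setminus i})$. By induction,
$$\mu_0(z)\ge\kappa_*^{|A|}.\tag{12}$$
Let $\rho$ be a Markov network with $\mu_0[-\ln\rho]\le N$. The positive part of $\ln\rho(\omega^i)-\ln\rho(\omega)$ is at most $-\ln\rho(\omega)$, and it depends only on $\omega_{\bar N_i}$. By (12),
$$|\ln\rho(\omega^i)-\ln\rho(\omega)|\le\Gamma\qquad\text{for all } i,\ \omega.\tag{13}$$
Since $\mu_0[-\ln\pi]=S(\pi)\le N$, this proves 1.

For 2, put $D_t=D(\pi\Vert\rho_t)$, and let $d_t$ be the largest distance between corresponding clique marginals of $\pi$ and $\rho_t$. The difference $D_t-D_{t+1}$ is the relative entropy of the marginals on $Q$, so it is at least $2d_t^2$. In particular $\mu_0[-\ln\rho_t]=S(\pi)+D_t\le N\ln2$, and (13) holds for $\rho_t$.

Expand $\ln(\pi/\rho_t)$ in products of states over cliques. There are at most $2^\Delta N$ nonconstant terms, and by (13) their coefficients are at most $\Gamma$ in absolute value. With $W=2^\Delta N\Gamma$,
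$$D_t\le\pi[\ln(\pi/\rho_t)]-\rho_t[\ln(\pi/\rho_t)]\le2Wd_t.$$
Hence $D_t-D_{t+1}\ge D_t^2/(2W^2)$, which gives $D_t\le2W^2/t$. Pinsker's inequality proves 2.

For 3, the clique sum $E$ satisfies $\pi[E]=\mu_0[E]=O(N5^n6^{-n})$, so $\pi(\mathcal L)\to1$. Also $\pi(y_\xi=+1)=\mu_0(y_\xi=+1)\to2^{-8}$ for every indicator. The marginals of $\pi$ and $\nu$ on any one cell are therefore at distance $o(1)$. Since $I_i(\pi)=0$ for all $i$, Lemma 6 gives $r(\pi)\le2^{-2^{n+1}}$. $\square$

For degree five and confidence numbers of $N$ digits, the smallest local characteristic of $\pi$ is thus $2^{-2^{\Theta(N)}}$ in the worst case. On all such inputs, proportional fitting reaches any fixed accuracy in $2^{O(N)}$ steps, while the CCA can need $2^{2^{\Omega(N)}}$. By (12), these inputs have $\min\mu_0\ge2^{-N^2}$. So no convergence theorem for the CCA can give a number of steps polynomial in $2^N$ and $1/\min\mu_0$, even for bounded degree and pathwidth.

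The constants have not been optimized, and the examples say nothing about networks as small as those simulated in [6]. We have treated uniform selection only, and we have proved no upper bound for the CCA itself. It remains open whether doubly exponentially many steps always suffice, and how slow the algorithm can be when both the degree and the number of digits are bounded.
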